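# Periodically kicked FitzHugh–Nagumo chains can begin to filter at any depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ambrosio and Mintchev observed numerically that a periodically kicked feedforward chain of excitable FitzHugh–Nagumo cells filters its input in the first few cells and is simpler downstream. This article shows that neither observation holds for all forcing periods. We keep their cubic nonlinearity, rest state, kick size and firing threshold, fix any sufficiently small timescale ratio $\varepsilon$, and start the chain from rest. For every $N$ there is an interval of periods for which, after a transient, the first $N-1$ cells answer every kick and cell $N$ answers every second kick. Every firing pattern without two consecutive failures is also, for some period, the eventual response of cell $N$ behind $N-1$ entrained cells. Finally, the set of periods that entrain the whole infinite chain is not open. The proofs hand a canard from each cell to the next, so the smallness condition on $\varepsilon$ is independent of $N$. The intervals are narrow, and the value $\varepsilon=0.1$ used in the simulations is not claimed to be covered.

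## 1 Introduction

The FitzHugh–Nagumo equations [9, 16] are a standard planar model of an excitable cell. A periodically stimulated cell may fire after each stimulus, skip stimuli regularly, or respond irregularly. In the singular limit these responses are described by one-dimensional maps [3, 5, 17], and the 1:1 and 2:1 rhythms are known to coexist for some parameters [17]. In an extended medium, one also wants to know where the skipped beats are lost.

Ambrosio and Mintchev [1] studied this question for a chain $\{S_j\}_{j\ge1}$ of identical cells, each governed between kicks by

$$
\varepsilon u'=f(u)-v,\qquad v'=u-c,\qquad f(u)=3u-u^3. \tag{FHN}
$$

A kick lowers $v$ by $A$. The cell $S_1$ is kicked at times $0,\alpha,2\alpha,\dots$, and $S_{j+1}$ is kicked whenever the voltage $u$ of $S_j$ crosses a threshold $K$ upward. They obtained a stable traveling wave for large $\alpha$, and a mixed-mode oscillation (MMO) with alternating large and small loops for a range of smaller $\alpha$. In their simulations, spikes are lost only in the first few cells, and MMOs become simpler along the chain. It is natural to try to turn this into a theorem, with a bound on the number of cells that can filter. We show that no such bound exists, even when the chain and its initial state are fixed and only $\alpha$ varies.

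There are positive results for other feedforward chains. Fernandez and Mintchev [8] proved global stability of traveling waves in chains of idealized phase oscillators. For the networks of Stewart and Wood [19], Floquet stability of an arbitrarily long chain is decided by a finite module. The closest precedent for the opposite behavior comes from cardiac modeling, where conduction can fail away from the pacing site because of alternans or premature stimuli [10, 18]. We know of no earlier proof that block can be selected at every depth of one homogeneous chain by periodic forcing from rest.

Our construction uses canards [4]. Prescribing a sequence of responses through orbits that follow a repelling branch is a classical idea for a single forced relaxation oscillator [12, 13, 14]. Canards have also been studied in directed chains with unequal inputs [6] and in networks with adaptive mean-field coupling [2]. The new step here transfers the sensitivity of a canard to the next cell, while the cell that carried it settles onto the traveling wave.

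### 1.1 Notation and definitions

Throughout we use the following values from [1], and leave $\varepsilon$ free.

| Parameter | Value |
|---|---|
| $c$ | $-1.2$ |
| $A$ | $1$ |
| $K$ | $0$ |

Every cell starts at the rest state $(c,\bar v)$, where $\bar v=f(c)=-1.872$. Solutions are right-continuous at kicks. A cell *fires* when $u=0$ and $v<0$, which is the condition for an upward crossing. Between kicks,

$$
\frac{d}{dt}\big[\varepsilon(u-c)^2+(v-\bar v)^2\big]=2(u-c)(f(u)-\bar v). \tag{1}
$$

The right side is bounded above, so solutions exist for all positive times. Firing times do not accumulate, because $u$ is piecewise analytic and vanishes on no interval.

For a cell kicked at times $t_0<t_1<\cdots$, write $z_n=(u,v)(t_n^-)$ and call $\tau_n=t_{n+1}-t_n$ the $n$th *gap*. Then $z_{n+1}=P_{\tau_n}(z_n)$, where $P_\tau$ is a kick followed by the time-$\tau$ flow. The *level* of a state is its $v$-coordinate. The *word* of the cell is the sequence whose $n$th letter counts its firings in $[t_n,t_{n+1})$.

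Suppose that $\tau_n\to T$.

- The cell *locks 1:1 at period $T$* if $z_n$ converges to a hyperbolic attracting fixed point of $P_T$ and its word ends in $111\cdots$.
- It *locks 2:1 at period $T$* if $z_n$ converges to a hyperbolic attracting 2-cycle of $P_T$ and its word ends in $1010\cdots$.

In our constructions, cells that lock 1:1 at the same period have the same limiting orbit and firing delay. They therefore approach a traveling wave in the sense of [1].

Let $\mathcal B_N$ be the set of periods $\alpha$ with *block at depth $N$*. This means that $S_1,\dots,S_{N-1}$ lock 1:1 at period $\alpha$, that $S_N$ locks 2:1 at period $\alpha$, and that all later cells lock 1:1 at period $2\alpha$.

### 1.2 Plan for the paper

Section 2 states the results. Section 3 treats one cell, first in the singular limit and then for small $\varepsilon$. Section 4 shows how to prescribe the response of a cell that is kicked at threshold. Section 5 moves this situation down the chain and completes the proofs. Section 6 lists open questions.

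## 2 Main results

There is $\varepsilon_0>0$ such that the following three theorems hold for each fixed $\varepsilon\in(0,\varepsilon_0)$, with the parameters and initial state of Section 1.1. All the periods constructed lie near an explicit number $\bar\alpha=6.987\ldots$, defined in (3).

### 2.1 Stable block at every depth

**Theorem 1.** *For every $N\ge1$, the set $\mathcal B_N$ contains a nonempty open interval. Moreover, there are uncountably many periods each of whose neighborhoods contains such an interval for every $N$.*

Thus entrainment of the first $N$ cells does not imply entrainment of the next one, however large $N$ is.

### 2.2 Complex responses and unending transients

**Theorem 2.** *Let $N\ge1$, and let $\omega$ be an infinite binary sequence without two consecutive zeros. There is a period $\alpha$ for which $S_1,\dots,S_{N-1}$ lock 1:1 at period $\alpha$ and the word of $S_N$ is a finite word followed by $\omega$.*

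In particular, an aperiodic MMO can appear behind any number of asymptotically periodic cells. We do not assert that the responses in Theorem 2 are attracting.

**Theorem 3.** *For every sequence of positive integers $(M_j)$, there is a period $\alpha$ for which every cell locks 1:1 at period $\alpha$, but $S_j$ fails to answer at least $M_j$ of its kicks. Every neighborhood of $\alpha$ contains an interval of $\mathcal B_N$ for all large $N$. Hence the set of periods for which the whole chain locks 1:1 is not open.*

These results are compatible with the local stability and large-period statements of [1]. They limit the global conclusions that can be added to them.

## 3 Response of a single cell

### The limit case $\varepsilon=0$

Let $u_L(v)\le-1\le u_M(v)\le1\le u_R(v)$ be the branches of $f(u)=v$, defined for $v\ge-2$, $|v|\le2$ and $v\le2$ respectively. On each branch the reduced equation is $v'=u-c$. As in [1], travel times are obtained by integrating $f'(u)/(u-c)$. A primitive is

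$$-1.32\log|u-c|+7.2(u-c)-1.5(u-c)^2 .$$

The times from level $-2$ to level $2$ on the right and middle branches, and from level $2$ to level $-1$ on the left branch, are

$$T_R=1.394\ldots,\qquad T_M=4.034\ldots,\qquad T_L=5.324\ldots$$

Let $\phi_t$ be the reduced flow of the level on the left branch. Its orbits tend monotonically to $\bar v$. Since $v'\ge0.04$ below the level $f(-1.16)=-1.919\ldots$, we have

$$
\phi_t(w)>-1.92\quad\text{and}\quad f'(u_L(\phi_t(w)))<-1\qquad(w\ge-2,\ t\ge3). \tag{2}
$$

A kick at level $-1$ lands at the height of the lower fold, so $-1$ is the threshold level. Put $V(r)=\phi_r(-1)$ for $r\ge-T_L$. This function decreases, with $|V'|\le0.8$ everywhere and $|V'|\le0.4$ for $r\ge0$. For $w\le-1$ define

$$
D(w)=\int_{w-1}^{-2}\frac{dv}{u_R(v)-c},\qquad d=D(\bar v)=0.268\ldots,\qquad \bar\alpha=d+T_R+T_L. \tag{3}
$$

A cell kicked from rest returns to the threshold level after time $\bar\alpha$. Since $-1/3.2\le D'<0$, the function $g=D\circ V$ is increasing and

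$$0<g(r)\le r/8\qquad(r>0). \tag{4}$$

Let $h$ solve $h'=u_M(h)-c$ with $h(0)=-2$. The singular canard $\gamma_s^+$ follows $h$ for time $s$ and then jumps to the right branch. The canard $\gamma_s^-$ jumps to the left branch instead. Set

$$E(s)=s-\int_{-2}^{h(s)}\frac{dv}{u_R(v)-c}.$$

On $[0,1]$ we have $h<0$, hence $u_M(h)<0$ and $u_R(h)-c>2.4$. Therefore

$$0.2\le h'\le1.2,\qquad \tfrac12<E'<1\qquad\text{on }[0,1]. \tag{5}$$

Adding travel times gives the following table, for a gap $\tau=\bar\alpha+x\ge6$ and $s\le1$. In each case the orbit ends on the left branch.

| Response to a kick | Firing delay | Level before the next kick |
|---|---|---|
| spike from level $w\in[-2,-1)$ | $0$ | $V(d+x-D(w))$ |
| failure from level $w\in(-1,0]$ | no firing | $\phi_\tau(w-1)$ |
| $\gamma_s^+$ | $s$ | $V(d+x-E(s))$ |
| $\gamma_s^-$ | no firing | $\phi_{\tau-s}(h(s))$ |

To order these responses, assign to each orbit the number $H=v(1)-v(0)$, with time $0$ just after the kick. Put $H_\pm=H(\gamma_0^\pm)$. Recall that $T_R>1$, that $u_L$ and $u_R$ decrease, and that $u_L<u_M<u_R$ for $|v|<2$. Comparison of scalar equations then gives the following.

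- Spikes have $H>H_+$, and failures have $H<H_-$.
- As $s$ runs over $[0,1]$, $H(\gamma_s^+)$ decreases strictly and $H(\gamma_s^-)$ increases strictly, both to $h(1)+2$.
- Canards with $s\ge1$ have $H=h(1)+2$.

In particular, for $0<s<1$ the value of $H$ distinguishes $\gamma_s^\pm$ from all the other responses.

### The case $\varepsilon>0$ (small)

We use Tikhonov's theorem [15, 20] in the following form. Consider a smooth slow-fast system with a branch of exponentially stable equilibria of the fast equation. Let $\varepsilon_k\to0$, and let the initial data converge to a point in the fast basin of this branch. As long as the reduced solution stays on the branch, the slow variables converge to it uniformly on compact time intervals. The fast variables converge to the corresponding equilibria locally uniformly for $t>0$.

**Proposition 4.** *Let $\varepsilon_k\to0$, and let $(u_k,v_k)$ solve (FHN) without kicks, with initial values tending to $(u^0,v^0)$. Along a subsequence, $v_k\to v$ locally uniformly, and there are $0\le s\le\sigma<\infty$ such that $u_k$ converges locally uniformly to*

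$$u_M(v)\text{ on }(0,s),\qquad u_R(v)\text{ on }(s,\sigma),\qquad u_L(v)\text{ on }(\sigma,\infty).$$

*The reduced equation holds on these intervals, and $v(\sigma)=2$ if $s<\sigma$. If $v^0<-2$, then $0=s<\sigma$. If $v^0>-2$ and $u^0\le-1$, then $s=\sigma=0$.*

*Suppose that $u^0\le-1$ and $v(s)<0$, and fix $T>\sigma$. If $s<\sigma$, then for large $k$ there is exactly one firing in $[0,T]$, at a time tending to $s$. If $s=\sigma$, there is none.*

*Proof.* By (1), $v_k$ is bounded on bounded time intervals. The first equation of (FHN) then bounds $u_k$. Pass to a subsequence along which $v_k\to v$ and the graphs of $u_k$ converge, in the sense of Kuratowski, to a closed set with nonempty fibers $\Gamma_t$.

Call $t$ a *left time* if $v(t)>-2$ and $\Gamma_t$ meets the fast basin of $u_L(v(t))$. Call it a *right time* if $v(t)<2$ and $\Gamma_t$ meets the fast basin of $u_R(v(t))$. By Tikhonov's theorem, $u_k\to u_L(v)$ forever after a left time. After a right time, $u_k\to u_R(v)$ until $v$ reaches $2$, which takes finite time.

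If $v(t)=2$, then left times accumulate at $t$ from the right. Otherwise, on some interval $(t,t+\eta)$ we would have $v\le2$, with every point of the fibers at least $u_M(v)>0$. Then $v$ would increase strictly there, a contradiction.

Let $s$ be the infimum of the left and right times. For $0<t<s$ we have $-2\le v(t)<2$. If $v(t)>-2$, then $\Gamma_t=\{u_M(v(t))\}$. If $v(t)=-2$, then $\Gamma_t\subset(-\infty,-1]$. In that case, for each $b<-1$, the quantity $f(u)-v_k$ has a positive lower bound for $u\le b$, times near $t$ and large $k$. So $u_k>b$ near $t$ for large $k$, and $\Gamma_t=\{-1\}$. Hence $u_k\to u_M(v)$ on $(0,s)$, and $s\le T_M$.

If $s$ is the infimum of the left times, put $\sigma=s$. Otherwise $v(s)<2$, and $s$ is the infimum of the right times. The limit then follows the right branch until the first time $\sigma$ with $v(\sigma)=2$, and left times accumulate at $\sigma$. The two special cases follow from Tikhonov's theorem at $t=0$.

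For the last assertion, $v_k<0$ on $[0,s+\eta]$ for small $\eta$ and large $k$. There $u_k$ can cross zero only upward. It therefore crosses once if $s<\sigma$, and not at all if $s=\sigma$. The crossing time tends to $s$, because $u_M(v)<0$ on $(0,s)$ and $\eta$ is arbitrary. After time $s+\eta$, $u_k$ can vanish only near $\sigma$, where $v_k>0$. ∎

Write $R(Q)=[-3,-1]\times Q$ and $\Sigma=R([-2,0])$. For $z\in\Sigma$, let $H(z)=v(1)-v(0)$ along the solution of (FHN) starting at $z-(0,1)$. This is a continuous function of $z$.

**Corollary 5.** *The following hold as $\varepsilon\to0$, uniformly in $\tau\in[6,15]$ and in the indicated data.*

*(i) Let $Q\subset[-2,0]\setminus\{-1\}$ be a compact interval, and let $z\in R(Q)$ have level $w$. Then $P_\tau(z)$ is within $o(1)$ of the point of the left branch given by the table. If $w<-1$, the cell fires exactly once, after a delay $\lambda(z)=o(1)$, and $H(z)>H_+$. If $w>-1$, it does not fire, and $H(z)<H_-$.*

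*(ii) Let $I\subset(0,1)$ be compact, let $s\in I$, and let $z\in\Sigma$ satisfy $H(z)=H(\gamma_s^\pm)$. Then $P_\tau(z)$ is within $o(1)$ of the point given by the table for $\gamma_s^\pm$. For the sign $+$, the cell fires exactly once, after a delay $s+o(1)$. For the sign $-$, it does not fire.*

*Proof.* Apply Proposition 4 to a sequence of counterexamples with convergent data. The limit orbit is a spike, a failure or a canard, and the values of $H$ converge to its value. In (i) the limit orbit is identified by its initial level, and in (ii) by $H$. Either way we obtain a contradiction. ∎

These firings are transversal crossings in the interior of a gap, so their times depend continuously on the data. We next estimate derivatives away from the threshold, using the energy function from the stability argument of [1].

**Proposition 6.** *Let $Q\subset[-2,0]\setminus\{-1\}$ be a compact interval. For small $\varepsilon$ and all $\tau\in[6,15]$, the map $P_\tau$ is $\frac23$-Lipschitz on $R(Q)$ in the maximum norm.*

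*Proof.* The rectangle is convex, so it suffices to bound solutions of

$$\varepsilon p'=f'(u)p-q,\qquad q'=p,\qquad |p(0)|,|q(0)|\le1 .$$

We work along a sequence $\varepsilon\to0$ with convergent data. Tikhonov's theorem applies to this system coupled to (FHN), with fast variables $(u,p)$. On an outer branch it gives $p=q/f'(u)$ and $q'=q/f'(u)$ in the limit.

If $Q\subset(-1,0]$, the limit orbit stays on the left branch, with $-9\le f'(u)<0$. By (2), the limits of $|p(\tau)|$ and $|q(\tau)|$ are at most $e^{-6/9}<\frac23$.

Let $Q\subset[-2,-1)$. The limit orbit is on the right branch for $0<t\le1$. There its velocity $v'$ solves the same linear equation as $q$, and is initially at least $3.2$. Thus $\kappa=q(1)/v'(1)$ satisfies $\limsup|\kappa|\le1/3.2$.

The pair $(\tilde p,\tilde q)=(p,q)-\kappa(u',v')$ solves the variational equation, and $\tilde q(1)=0$. The Wronskian $W=pv'-qu'$ satisfies $\varepsilon W'=f'(u)W$ and $W(0)=O(1/\varepsilon)$. Since $\int_0^1f'(u)\,dt$ has a negative limit,

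$$\tilde p(1)=W(1)/v'(1)=O(e^{-a/\varepsilon})$$

for some $a>0$. The energy $G=\varepsilon\tilde p^2+\tilde q^2$ obeys

$$G'=2f'(u)\tilde p^2\le 2\varepsilon^{-1}f'(u)_+\,G .$$

By Proposition 4 and dominated convergence, $\int_1^\tau f'(u)_+\,dt\to0$. So $G(\tau)$ is exponentially small, and

$$(p,q)(\tau)=\kappa\,(u',v')(\tau)+o(1).$$

On $[\tau-1,\tau]$ we have $f'(u)\le-1$ and $|v'|\le0.8+o(1)$. Since $\varepsilon u''=f'(u)u'-v'$ and $u'(\tau-1)=O(1/\varepsilon)$, it follows that $|u'(\tau)|\le0.8+o(1)$ as well. Hence $|p(\tau)|,|q(\tau)|\le\frac14+o(1)$. ∎

We now construct trapping rectangles. Put $r_0=\frac12\min\{d-E(d),\,0.1\}>0$. Choose

$$b_1\in(\phi_{\bar\alpha}(-1.88),\bar v),\qquad b_2\in\big(-1,V(d-D(b_1))\big).$$

The second interval is nonempty because $D(b_1)>d$. Define

$$Q_0=[-2,V(1)],\quad Q_1=[V(1),V(r_0)],\quad Q_2^+=[-1.95,b_1],\quad Q_2^-=[b_2,-0.95].$$

**Proposition 7.** *Let $\delta>0$ be sufficiently small and $\varepsilon\le\delta$. Suppose that a cell has $|\tau_n-\bar\alpha|\le\delta$ for $n\ge n_0$, and that $\tau_n\to\alpha$.*

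*(i) If $z_{n_0}\in R(Q_1)$, then $z_n\in R(Q_1)$ for all $n\ge n_0$, the cell locks 1:1, and the gaps between its firings tend to $\alpha$. This last convergence is uniform over families with a common $n_0$ in which $\tau_n-\alpha\to0$ uniformly.*

*(ii) If $z_{n_0}\in R(Q_2^+)$, the cell locks 2:1, and the gaps between its firings tend to $2\alpha$.*

*Proof.* First take $\varepsilon=0$ and $\tau=\bar\alpha$.

- A level $V(r)\in Q_1$ is sent to $V(d-g(r))$. By (4), $0.14<d-g(r)<d$, so the image is interior to $Q_1$.
- For $w\in Q_2^+$ we have $0<D(w)-d<0.025$. Its image lies in $(b_2,-0.98]$, which is interior to $Q_2^-$.
- For $w\in Q_2^-$ we have $-2<w-1\le-1.95$. By (2), its image lies in $(-1.92,b_1)$, which is interior to $Q_2^+$.

By Corollary 5, for small $\delta$ the maps $P_\tau$ with $|\tau-\bar\alpha|\le\delta$ preserve $R(Q_1)$ and send $R(Q_2^\pm)$ into $R(Q_2^\mp)$. By Proposition 6, $P_\alpha$ has a unique fixed point $z^*$ in $R(Q_1)$. It is hyperbolic and attracting, and

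$$|z_{n+1}-z^*|\le\tfrac23|z_n-z^*|+C_\varepsilon|\tau_n-\alpha|.$$

Thus $z_n\to z^*$, with the stated uniformity. The firing gaps are $\tau_n+\lambda(z_{n+1})-\lambda(z_n)$, and $\lambda$ is uniformly continuous on $R(Q_1)$. This proves (i). The same argument for $P_\alpha^2$ on $R(Q_2^+)$ proves (ii). ∎

The orbit in (ii) is the simple MMO of [1]. The next proposition says that a run of long gaps brings a cell to $R(Q_0)$, whatever kicks it received earlier.

**Proposition 8.** *Let $\varepsilon$ be sufficiently small. If $\tau_n\in[13,15]$ for $n_0\le n<n_0+m$ and $m$ is large enough, then $z_{n_0+m}\in R(Q_0)$. The required size of $m$ depends only on a lower bound for the level of $z_{n_0}$. If $\tau_n\to T\in(13,15)$, the cell locks 1:1 at period $T$, and the gaps between its firings tend to $T$.*

*Proof.* For $\varepsilon\le1$, the region

$$u\ge-3,\qquad v+\varepsilon(u-c)_+\le7$$

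contains the rest state and is preserved by kicks. It is also preserved by the flow. Indeed, $f(-3)=18$, and $v'\le0$ when $u\le c$. On the upper boundary with $u\ge c$,

$$(v+\varepsilon u)'\le5u-u^3-4.6<0 .$$

Consequently $v'\ge-1.8$ between kicks.

If $v\le-3$ throughout a gap of length in $[13,15]$, then $\varepsilon u'\ge1$ whenever $u\le2$. So $u\ge2$ after time $5\varepsilon$, and $v$ gains more than $2$ during the gap. Otherwise $v$ ends the gap above $-3-1.8\cdot15=-30$. After a number of gaps controlled by the initial level, all pre-kick levels are therefore at least $-30$, and $v\ge-58$ throughout. Then $\varepsilon u'\le-u^3/4$ for $u\ge5$, so the subsequent pre-kick states lie in $[-3,5]\times[-30,7]$.

After a kick in this compact set, every limit orbit in Proposition 4 has

$$\sigma\le\max\{T_M+T_R,\ T_R+29/3.2\}<11 .$$

It ends the gap in the interior of $R([-2,7])$.

After a kick in $R([-2,7])$, every limit orbit is on the left branch at a level at most $-1$ by time

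$$T_L+\max\{T_M+T_R,\ 4/0.8\}<11 .$$

It ends the gap at a level in $(-2,V(2)]$, hence in the interior of $R(Q_0)$.

By compactness, both inclusions hold for small $\varepsilon$. Since $R(Q_0)\subset R([-2,7])$, the first assertion follows. The second follows by contraction on $R(Q_0)$, as in Proposition 7. ∎

## 4 Mixed-mode oscillations at $S_j$

Let $J_0=[\bar\alpha-\delta/4,\bar\alpha+\delta/4]$. For a compact interval $J\subset J_0$, we call the triple $(J,j,n)$ *critical* if the following two conditions hold.

**(C1)** For all $\alpha\in J$, the cells $S_1,\dots,S_{j-1}$ lock 1:1 at period $\alpha$. Every kick time $t_m(\alpha)$ of $S_j$ is continuous on $J$. The gaps satisfy $\tau_m\to\alpha$ uniformly on $J$, and $|\tau_m-\bar\alpha|\le\delta$ for $m\ge n$.

**(C2)** The state $z_n(\alpha)$ of $S_j$ lies in $\Sigma$ for all $\alpha\in J$, and $H(z_n(J))\supset[H_-,H_+]$.

By (C1), $z_n$ is continuous in $\alpha$. By Corollary 5(i), condition (C2) holds for small $\varepsilon$ whenever $z_n(J)\subset\Sigma$ and the level takes values on both sides of $-1$ by fixed margins.

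**Choice of constants.** From here until Proposition 12, $o(1)$ denotes an error that tends to zero with $\delta$, uniformly in $\varepsilon\le\delta$ and in $j,n,\alpha$. Propositions 9 and 11 use finitely many such errors from Corollary 5, and compare them with margins that depend only on the singular system. We fix $\delta\le0.1$ small enough for these comparisons and for Propositions 7 and 8.

We then choose $\varepsilon_0\le\delta$ so that, for $\varepsilon<\varepsilon_0$,

$$0<\lambda\le\delta/2\ \text{ on }R(Q_1),\qquad (J_0,1,1)\text{ is critical}. \tag{6}$$

The second requirement can be met because the level of $z_1$ in $S_1$ tends to $V(\alpha-\bar\alpha)$ as $\varepsilon\to0$. None of these choices depends on the position of a cell in the chain.

Given a critical triple, a sign, and a nondegenerate compact interval $I\subset(0,1)$, continuity provides a compact interval $J'\subset J$ with

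$$H(z_n(J'))=\{H(\gamma_s^\pm):s\in I\}.$$

We say that $J'$ *selects* these canards. It has nonempty interior, Corollary 5(ii) applies at each of its points, and every $s\in I$ occurs.

**Proposition 9.** *If $(J,j,n)$ is critical, then $J$ has compact subintervals $J_1$, $J_{01}$ and $J_B$, with nonempty interiors, such that:*

*(a) $(J_1,j,n+1)$ is critical, and on $J_1$ the $n$th letter of $S_j$ is $1$.*

*(b) $(J_{01},j,n+2)$ is critical, and on $J_{01}$ the letters with indices $n,n+1$ are $0,1$. The firing occurs at time $t_{n+1}+o(1)$.*

*(c) $J_B\subset\mathcal B_j$.*

*Proof.* Condition (C1) passes to subintervals and to later indices.

(a) Select $\gamma_s^+$ for $s\in[0.1,0.7]$. The cell fires once, and $z_{n+1}$ is within $o(1)$ of the left branch at level $V(d-E(s))$. This level lies in $(\bar v,-0.4)$, so $z_{n+1}\in\Sigma$. By (5),

$$E(0.1)<0.1<d<0.35<E(0.7).$$

The level thus takes values on both sides of $-1$, which gives (C2).

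(b) Select $\gamma_s^-$ for $s\in[0.1,0.7]$. The cell does not fire, and its next level is $w(s)+o(1)$, where

$$w(s)=\phi_{\bar\alpha-s}(h(s))\in(-1.92,-1.16].$$

The next kick therefore produces a spike with delay $o(1)$. Afterwards $z_{n+2}\in\Sigma$, with level $V(d-D(w(s)))+o(1)$. By (5),

$$h(0.1)\le-1.88<\bar v<-1.86\le h(0.7).$$

Since $\bar v$ is an equilibrium of $\phi_t$, we get $w(0.1)<\bar v<w(0.7)$. Hence $d-D(w(s))$ changes sign, which gives (C2).

(c) Select $\gamma_s^-$ for $s\in[0.05,0.1]$. Now $-1.92<w(s)\le\phi_{\bar\alpha}(-1.88)<b_1$, so $z_{n+1}\in R(Q_2^+)$. By Proposition 7, $S_j$ locks 2:1, and its firing gaps tend to $2\alpha\in(13,15)$. Proposition 8 then applies to each later cell in turn. ∎

The intervals $J_1$ and $J_{01}$ are disjoint, since they give different letters.

## 5 Propagation of the canard beyond $S_j$

### 5.1 Passing from one cell to the next

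A spike delayed by $s$ along a canard spends less time on the right branch than an ordinary spike. It postpones the cell's own recovery by only $E(s)<s$. The next cell receives the full delay and then produces a spike of full length. So the following kick can find the first cell recovered and the second at threshold.

To repeat this at fixed $\varepsilon$, we must allow for the history of the receiving cell, which is not known at large depth. Proposition 8 deals with its state. There is also a continuity problem: if $S_j$ grazed $u=0$ in the past, a kick to $S_{j+1}$ may appear or disappear as $\alpha$ varies.

For this we use the o-minimality of the structure $\mathbb R_{\rm an}$, generated by the restrictions of real analytic functions to compact boxes [7]. The consequence we need is cell decomposition. If a definable subset of $\mathbb R^2$ has finite vertical fibers, then their cardinalities are bounded. Moreover, after finitely many points are removed from the base, the set is a finite disjoint union of continuous graphs over each remaining interval.

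**Proposition 10.** *If $(J,j,n)$ is critical, there is a finite set $Z\subset J$ such that, on each component of $J\setminus Z$, the firings of $S_j$ before $t_n$ are constant in number and their times are continuous in $\alpha$.*

*Proof.* Fix $T>\max_Jt_n$. Let $\mathcal K_i\subset J\times[0,T]$ be the set of pairs $(\alpha,t)$ at which $S_i$ is kicked. Its fibers are finite, and $\mathcal K_1$ is semialgebraic.

Suppose that $\mathcal K_i$ is definable. Then the number of kicks is bounded, and their ordered times are definable functions of $\alpha$. By (1), the states of $S_i$ up to time $T$ lie in a compact box. The forward flow of (FHN) is analytic in time and in the initial value, so its restriction to $[0,T]$ times this box is definable. The state of $S_i$ is therefore a definable function of $(\alpha,t)$, and so $\mathcal K_{i+1}=\{u=0,\ v<0\}$ is definable.

Now apply cell decomposition to $\mathcal K_{j+1}\cap\{t<t_n(\alpha)\}$. ∎

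**Proposition 11.** *If $(J,j,n)$ is critical, there is a critical triple $(J',j+1,n')$ with $J'\subset J$.*

*Proof.* After each of the first two steps, we rename the resulting critical triple $(J,j,n)$.

**Continuity.** Take $Z$ from Proposition 10. Making $k$ successive choices between Proposition 9(a) and 9(b), in all possible ways, gives $2^k$ disjoint intervals. For large $k$, one of them misses $Z$. On that interval, all firing times of $S_j$ before the new index are continuous and constant in number. This property persists under further selections, since the new firings are transversal and their number is prescribed.

Since $\tau_m\to\alpha$ uniformly and $|\alpha-\bar\alpha|\le\delta/4$, taking $k$ large also ensures that

$$|\tau_m-\bar\alpha|\le\delta/2\qquad(m\ge n). \tag{7}$$

**Resetting $S_{j+1}$.** Apply Proposition 9(b) once. The state of $S_{j+1}$ before the resulting kick is continuous on a compact interval, hence bounded. Now apply Proposition 9(b) repeatedly. The cell $S_{j+1}$ receives kicks with gaps $2\bar\alpha+o(1)\in[13,15]$. By Proposition 8, after finitely many repetitions its state before the latest kick lies in $R(Q_0)$ for every remaining $\alpha$. Denote its level by $w$. This kick occurs at a time

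$$\theta_0=t_{n-1}+o(1).$$

**Locking $S_j$.** Let $J'$ select $\gamma_s^+$ for $s\in[0.1,d]$. The cell $S_j$ fires at a time

$$\theta_1=t_n+s+o(1).$$

Its next level is $V(d-E(s))+o(1)$, and $2r_0\le d-E(s)<d$. Thus $z_{n+1}\in R(Q_1)$, and $S_j$ locks 1:1 for every $\alpha\in J'$. Its later firing times are

$$\theta_i=t_{n+i-1}+\lambda(z_{n+i-1}),\qquad i\ge2 .$$

They are continuous in $\alpha$, and by Proposition 7 their gaps tend to $\alpha$ uniformly. By (6) and (7),

$$|\theta_{i+1}-\theta_i-\bar\alpha|\le\delta\qquad(i\ge2).$$

So (C1) holds for $S_{j+1}$, with $n'$ the index of the kick at $\theta_2$.

**Placing $S_{j+1}$ at threshold.** The two gaps preceding $\theta_2$ are $\bar\alpha+s+o(1)$ and $\bar\alpha-s+o(1)$. Before $\theta_1$, the cell $S_{j+1}$ has level $V(r_1)+o(1)$, where

$$r_1=d+s-D(w).$$

Since $0<D(w)\le1/3.2$, we have $0.05<r_1<d+s$. Corollary 5(i) therefore applies to the kick at $\theta_1$. Before $\theta_2$, the state is within $o(1)$ of the left branch at level $V(r_2)$, where

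$$r_2=d-s-g(r_1).$$

By (4), $-0.07<r_2<d$, so this state lies in $\Sigma$. Whatever the value of $w\in Q_0$,

$$r_2>0.1\ \text{ when }s=0.1,\qquad r_2<-g(0.05)<0\ \text{ when }s=d.$$

Both values of $s$ occur on $J'$, and the margins are fixed. This gives (C2). ∎

### 5.2 Proofs of the main results

*Proof of Theorem 1.* Start from the critical triple $(J_0,1,1)$. Apply Proposition 11 exactly $N-1$ times, and then Proposition 9(c). This gives an interval in $\mathcal B_N$. The same works from any critical triple with $j=1$.

Successive choices between Proposition 9(a) and 9(b) give a binary tree of such triples. Along each infinite branch, the nested intervals have a nonempty intersection. Different branches give disjoint intersections, so all but countably many of them are single points. Every neighborhood of such a point contains an interval of the tree, and hence an interval of every $\mathcal B_N$. ∎

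*Proof of Theorem 2.* Use Proposition 11 to obtain a critical triple $(J,N,n)$. The sequence $\omega$ is a concatenation of the blocks $1$ and $01$. Apply Proposition 9(a) or 9(b) accordingly, and take $\alpha$ in the intersection of the nested compact intervals. From index $n$ onward, the word of $S_N$ is $\omega$. The earlier cells lock by (C1). ∎

*Proof of Theorem 3.* Start from $(J_0,1,1)$, and perform three operations for each $j$ in turn.

1. Apply Proposition 9(b) a total of $M_j$ times.
2. Apply whichever of 9(a) and 9(b) gives the shorter interval. This at least halves the length.
3. Apply Proposition 11.

The nested intervals shrink to a point $\alpha$. The word of $S_j$ has at least $M_j$ zeros, and $S_j$ locks 1:1 by (C1) at the next stage. Every neighborhood of $\alpha$ contains the interval of a critical triple at depth $N$, for all large $N$. By Proposition 9(c), it contains an interval of $\mathcal B_N$. ∎

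### 5.3 Location of the intervals

At any fixed depth, the phenomenon is confined to a shrinking part of $J_0$.

**Proposition 12.** *Fix $N\ge2$ and $\eta>0$. For sufficiently small $\varepsilon$, depending on $N$ and $\eta$, every $\alpha\in\mathcal B_N\cap J_0$ satisfies $|\alpha-\bar\alpha|<\eta$.*

*Proof.* Put $x=\alpha-\bar\alpha$, so that $|x|\le0.025$. As $\varepsilon\to0$, the level of $z_1$ in $S_1$ tends to $V(x)$, uniformly in $x$.

If $x\le-\eta$, this level lies in $[V(-\eta),-0.98]$. The kick fails, $z_2\in R(Q_2^+)$, and $S_1$ locks 2:1.

If $x\ge\eta$, the kick produces a spike, and the level of $z_2$ tends to $V(d+x-g(x))$, which is interior to $Q_1$. So $S_1$ answers every kick and locks 1:1, and all its delays tend to zero uniformly with $\varepsilon$. The gaps of $S_2$ are then uniformly close to $\alpha$ and converge to $\alpha$. The same argument applies in turn to $S_2,\dots,S_N$.

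In neither case is $\alpha$ in $\mathcal B_N$. ∎

## 6 Conclusion / future work

For the parameters of Section 1.1 and every sufficiently small $\varepsilon$, permanent loss of spikes can begin at any cell, and the complexity of the eventual response can increase down the chain. A general filtering theorem for this model must therefore exclude some intervals of periods, or let the filtering depth depend on the period.

Several questions remain. The proof gives no explicit $\varepsilon_0$, so it does not decide whether deep block occurs at $\varepsilon=0.1$. It also gives no lower bound on the length of the intervals in $\mathcal B_N$. Finally, the upstream cells in our examples miss finitely many kicks before they lock. We do not know whether, at one fixed $\varepsilon$, block can occur at every depth behind cells that never miss a kick.
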